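\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Guaranteeing Almost All Envy-Free-Relations\\ with Quadratically Many Expected Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree of guaranteed envy-freeness (DGEF) of a proportional cake-cutting protocol counts the ordered pairs of players that are free of envy in the worst case. Lindner and Rothe, who introduced this measure, achieved $\lceil n^2/2\rceil+1$ out of $n(n-1)$. The maximum is now attainable with polynomially many Robertson--Webb queries, but the best reported bound is $\widetilde O(n^5)$ in expectation.

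For every fixed $\varepsilon>0$, we obtain a DGEF of at least $(1-\varepsilon)n(n-1)$ with $O(n^2)$ expected queries. Valuations are additive, nonatomic and positive, and portions may be disconnected. The protocol is randomized and finite bounded. Every run divides the whole cake exactly proportionally, and no player envies more than $\varepsilon(n-1)$ others. The dependence on $n$ is optimal, because a DGEF of $g$ requires $g/2$ queries. The dependence on $1/\varepsilon$ is polynomial, of very high degree.
\end{abstract}

\section{Introduction}

Cake-cutting is the problem of sharing a divisible resource among $n$ players who value its parts differently. Its study goes back to Steinhaus~\cite{Ste48} and has centered on two demands. A division is \emph{proportional} if everybody receives at least $1/n$ of the total value, by her own measure. It is \emph{envy-free} if nobody prefers another portion to her own. Since preferences are private, a protocol has to ask questions, and their number is its cost.

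Proportionality costs $O(n\log n)$ queries~\cite{EP84}, whereas for decades no bound at all was known for envy-freeness. Lindner and Rothe~\cite{LR09} proposed to explore the ground in between by counting how many of the $n(n-1)$ envy-free-relations a proportional protocol guarantees. They called this number the degree of guaranteed envy-freeness (DGEF). Their main result is a finite bounded protocol with DGEF $\lceil n^2/2\rceil+1$.

Aziz and Mackenzie~\cite{AM16} later found a finite bounded envy-free protocol, and in 2026 the cost became polynomial. Aziz~\cite{Azi26} proves a deterministic bound of $O(n^6\log n)$, and he reports a bound of $\widetilde O(n^5)$ expected queries by Mackenzie and Suzuki. The known lower bound is $\Omega(n^2)$~\cite{Pro09,FH26}. What remains of the question of Lindner and Rothe is therefore the price of a given DGEF. With $O(n^2)$ queries, and even with $O(n^4)$, the protocols just mentioned guarantee only a fraction $1/2+o(1)$ of all relations.

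We show that any fixed fraction below one can be guaranteed with $O(n^2)$ expected queries, and that this is optimal. Only the cost is random. Proportionality and the envy-free-relations hold exactly and in every run. We do not reach full envy-freeness at this cost.

The difficulty is that two valuations can be arbitrarily close without being equal. No accuracy fixed in advance then decides who envies whom, and every cut that corrects a portion may reverse many comparisons. Our remedy is to build each portion from many random pieces, some of which are cut in much the same way as the final correction. For a given pair of players, these pieces usually create far more disagreement than the correction does, however small both amounts may be. Most comparisons can thus be planned before the last cuts are made.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:cost} states the results and proves the lower bound. Section~\ref{sec:protocol} presents the protocol, whose random core is analyzed in Section~\ref{sec:core}. Section~\ref{sec:related} discusses earlier work and the ideas taken from it, and Section~\ref{sec:conclusions} lists open questions.

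\section{Preliminaries and Notation}\label{sec:prelim}

The cake is $C=[0,1]$, and the players are $1,\dots,n$, where $n\ge2$. Throughout, the valuation $v_i$ of player $i$ is a nonatomic Borel probability measure. As in~\cite{LR09}, we assume that it is \emph{positive} on every interval of positive length. We write $\mu=\frac1n\sum_i v_i$. A \emph{piece} is a finite union of intervals, whose endpoints we ignore. A \emph{division} is a partition of all of $C$ into pieces $C_1,\dots,C_n$, called \emph{portions}.

\begin{definition}
A division is \emph{proportional} if $v_i(C_i)\ge 1/n$ for all $i$. Player $i$ \emph{envies} player $j$ if $v_i(C_i)<v_i(C_j)$. An ordered pair $(i,j)$ of distinct players is an \emph{envy-free-relation} if $i$ does not envy $j$.
\end{definition}

We use Robertson--Webb queries. An evaluation query returns $v_i([x,y])$. A cut query, given $x$ and a feasible $\alpha$, returns the point $y$ with $v_i([x,y])=\alpha$. Computing with real numbers and drawing uniform random reals are free. A protocol is \emph{finite bounded} if all its runs end within a number of queries that depends neither on the valuations nor on the random choices.

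A point $x$ is \emph{recorded} once every player has evaluated $[0,x]$, which takes $n$ queries. A piece is recorded if its endpoints are. All values of a recorded piece are known. We view such a piece as one interval by concatenating its components. A prefix of it can then be cut or evaluated with one query.

We use three known protocols.
\begin{enumerate}
\item[(P1)] An interval can be divided proportionally among $s$ players with $O(s\log s)$ queries, by recursively halving the set of players~\cite{EP84}.
\item[(P2)] If $s$ players have positive integer demands $a_i$ with sum $Q$, an interval can be divided with $O(s\log Q)$ queries so that player $i$ gets at least the fraction $a_i/Q$ of her value for it~\cite{CF20}.
\item[(P3)] An envy-free division can be found deterministically with $O(n^7\log n)$ queries~\cite[Theorem~1]{Azi26}.
\end{enumerate}
We also need the following form of the Littlewood--Offord inequality.

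\begin{lemma}\label{lem:LO}
Let $\theta,p>0$ and $a\ge1$. Let $\xi$ be a sum of independent symmetric random variables, $N$ of which each have absolute value at least $\theta$ with probability at least $p$. Then $\Pr[|\xi|<a\theta]=O(a/\sqrt{Np})$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, at least $Np/2$ terms have absolute value at least $\theta$, except with probability $O(1/(Np))$. Given the absolute values, the signs are independent and uniform. Erd\H{o}s~\cite{Erd45} showed that a randomly signed sum with $s$ terms of absolute value at least $\theta$ lies in any open interval of length $2\theta$ with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}=O(s^{-1/2})$. Cover $(-a\theta,a\theta)$ by $O(a)$ such intervals.
\end{proof}

\section{The Query Cost of Guaranteed Envy-Freeness}\label{sec:cost}

We apply the definition of Lindner and Rothe to randomized protocols by taking the worst case over the random choices as well.

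\begin{definition}
A protocol is \emph{proportional} if every run ends with a proportional division. Its \emph{DGEF} is the least number of envy-free-relations in its output, over all valuations and all outcomes of its random choices.
\end{definition}

We begin with a limit on what a given number of queries can achieve. The proof follows Procaccia's idea~\cite{Pro09} of answering all queries uniformly.

\begin{proposition}\label{prop:lower}
A proportional protocol with DGEF $g$ asks at least $g/2$ queries in every run in which all valuations are uniform.
\end{proposition}

\begin{proof}
Fix such a run, including its random choices. Every portion has length $1/n$. Suppose player $i$ answers $t_i$ queries. The points occurring in these queries and answers split $C$ into at most $2t_i+1$ intervals. Moving her value around inside these intervals does not change the run.

Join two portions by an edge if both meet one of these intervals in a set of positive length. This graph has at most $2t_i+1$ components. A small amount of $i$'s value can be moved along any edge, keeping her density positive. Hence $C_i$ is isolated, since otherwise we could push its value below $1/n$.

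In every other component, choose a root and a spanning tree. Send a small amount of value along the tree from the root to each other vertex. Now $i$ envies all other players except the owners of the at most $2t_i$ roots. Making these changes for all players at once gives $g\le2\sum_i t_i$.
\end{proof}

Our main result matches this bound up to a factor that depends only on $\varepsilon$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that for all $n\ge2$ and $0<\varepsilon<1$ some randomized protocol has the following properties, for all additive, nonatomic, positive valuations.
\begin{enumerate}
\item Every run ends with a proportional division into possibly disconnected portions.
\item Every run asks $O(n^7\log n)$ queries, and the expected number of queries is $O(\varepsilon^{-c_0}n^2)$.
\item In every run, each player envies at most $\varepsilon(n-1)$ others. In particular, the DGEF is at least $(1-\varepsilon)n(n-1)$.
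\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:protocol} and~\ref{sec:core}. It gives $c_0=10^4$, which we have not tried to optimize. The parameter $\varepsilon$ may depend on $n$. For instance, $O(n^2\log\log n)$ expected queries give a DGEF of $(1-o(1))n(n-1)$. Table~\ref{tab} compares the theorem with earlier protocols.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|}
\hline
Protocol & DGEF & Queries\\ \hline\hline
Last Diminisher~\cite{Ste48,LR09} & $2+n(n-1)/2$ & $O(n^2)$\\ \hline
Lindner and Rothe~\cite{LR09} & $\lceil n^2/2\rceil+1$ & $O(n^3)$\\ \hline
Aziz~\cite{Azi26} & $n(n-1)$ & $O(n^6\log n)$\\ \hline
Mackenzie and Suzuki (see~\cite{Azi26}) & $n(n-1)$ & $\widetilde O(n^5)$ expected\\ \hline
Theorem~\ref{thm:main}, $\varepsilon$ fixed & $\ge(1-\varepsilon)n(n-1)$ & $O(n^2)$ expected\\ \hline
\end{tabular}
\caption{DGEF and cost of proportional protocols, for $n\ge5$.}\label{tab}
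\end{table}

\begin{corollary}\label{cor}
Fix $\varepsilon>0$, and let $n\log n\le g\le(1-\varepsilon)n(n-1)$. The optimal expected number of queries, on worst-case valuations, of a randomized finite bounded proportional protocol with DGEF at least $g$ is $\Theta(g)$. The implied constants depend only on $\varepsilon$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:lower} gives the lower bound, and Theorem~\ref{thm:main} gives the upper bound for $g>n(n-1)/2$. Otherwise let $s=\lceil2g/n\rceil+1\le n$. Run (P1), but stop halving a group once it has fewer than $2s$ members. Every group then has at least $s$ members. Let it divide its interval by Last Diminisher, in which nobody envies a member served earlier. This yields at least $n(s-1)/2\ge g$ envy-free-relations with $O(n\log n+ns)=O(g)$ queries.
\end{proof}

\section{A Proportional Protocol with Almost Full DGEF}\label{sec:protocol}

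Let $k=\max\{k_0,\lceil24/\varepsilon\rceil\}$, where $k_0$ is a sufficiently large absolute constant. Set
\[
q=\lceil n/k\rceil,\qquad b=\lfloor n/k^{16}\rfloor,\qquad d=kb,\qquad \lambda=1/(8k),
\]
\[
\eta=k^{-33},\qquad L=\eta^{-11},\qquad T=\eta^{-47},\qquad K=\eta^{-191}.
\]
Constants in $O(\cdot)$ are absolute from now on and, in all lemmas, independent of $k_0$. Small $n$ will be handled by (P3), so we assume
\begin{equation}\label{eq:large}
n\ge\eta^{-51}.
\end{equation}

\subsection{The Protocol}

We first cut the cake into small cells and set some of them aside for players whose taste is far from the average.

\begin{lemma}\label{lem:cells}
With $O(Kn^2)$ queries, $C$ can be partitioned into recorded intervals $I$, called \emph{cells}, with $\mu(I)\le1/(nK)$.
\end{lemma}

\begin{proof}
We use the weighted median cut of~\cite{Azi26}. While some interval $I$ has $\mu(I)>1/(nK)$, let each player $i$ mark her midpoint of $I$, and give this mark weight $v_i(I)$. Split $I$ at a weighted median, and record that point. For either part, players of at least half the total weight value it at half of $I$ or more. So both parts have measure at least $\mu(I)/4$. There are thus fewer than $4nK$ final cells, and each split costs $O(n)$ queries.
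\end{proof}

Let $\chi_i=\sum_I v_i(I)^2/\mu(I)$, summed over all cells. Call player $i$ \emph{concentrated} if $\chi_i\ge k^4$, and \emph{diffuse} otherwise. Let $r$ be the number of concentrated players, and let $n'=n-r$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
v_j(P)\le k^2\sqrt{\mu(P)}\qquad\text{if $j$ is diffuse and $P$ is a union of cells.}
\end{equation}

\begin{lemma}\label{lem:reserve}
Without further queries, one can find a union $R$ of cells, called the \emph{reserve}, such that
\begin{align*}
&\lambda\le v_j(R)\le\lambda+k^2/\sqrt K\le 1/(4k) &&\text{for every diffuse $j$, and}\\
&\chi_i^R:=\textstyle\sum_{I\subseteq R}v_i(I)^2/\mu(I)\ge k^3/8 &&\text{for every concentrated $i$.}
\end{align*}
\end{lemma}

\begin{proof}
Consider the vectors $(z_I)$ with entries in $[0,1]$ that satisfy $\sum_I z_Iv_j(I)=\lambda$ for diffuse $j$ and $\sum_I z_Iv_i(I)^2/\mu(I)=\lambda\chi_i$ for concentrated $i$. They form a polytope, which contains the constant vector $\lambda$. A vertex has at most $n$ fractional entries, whose cells have total measure at most $1/K$. Let $R$ be the support of a vertex, and apply~\eqref{eq:CS} to these cells.
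\end{proof}

Most diffuse players will be served from a family of pieces whose popularity is evenly spread.

\begin{definition}\label{def:balanced}
A \emph{balanced family} consists of at most $\max\{0,n'-q\}$ disjoint recorded pieces $B_c\subseteq C\setminus R$, called \emph{bundles}, and a \emph{list} $N_j$ of at most $d$ bundles for each diffuse player $j$, such that the following hold.
\begin{enumerate}
\item[(B1)] Player $j$ values each bundle on her list at $1/n$ or more, and at least as highly as each bundle not on it. If $|N_j|<d$, she values each bundle not on it at $1/n$ or less.
\item[(B2)] Every bundle is on at most $d-b=(1-1/k)d$ lists.
\item[(B3)] $\sum_j|N_j|\ge d(n'-7q)$.
\item[(B4)] The bundles on $N_j$ are together worth at most $k^{-5}$ to $j$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:core}
Assume~\eqref{eq:large}. Given the cells and the reserve, a random attempt with $O(Ln^2)$ queries returns a balanced family with probability at least $1/2$, and reports failure otherwise.
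\end{theorem}

We postpone the proof to Section~\ref{sec:core}. Figure~\ref{fig} shows the whole protocol.

\begin{figure}[ht]
\centering
\begin{tabular}{|lp{112mm}|}
\hline
\textbf{Input:} & The cake, $n$ players, and $\varepsilon$. If~\eqref{eq:large} fails, run (P3) instead.\\
\textbf{Step 1.} & Form the cells and the reserve (Lemmas~\ref{lem:cells} and~\ref{lem:reserve}).\\
\textbf{Step 2.} & Repeat the attempt of Theorem~\ref{thm:core} until it returns a balanced family.\\
\textbf{Step 3.} & Match diffuse players to bundles on their lists (Lemma~\ref{lem:match}). Each matched player takes her bundle and leaves.\\
\textbf{Step 4.} & Divide the rest of the cake among the other players (Lemma~\ref{lem:finish}).\\
\textbf{Cutoff.} & If a repeated random trial in Step~2 or Step~4 fails $n$ times in a row, cancel all assignments and run (P3).\\
\hline
\end{tabular}
\caption{A proportional protocol with DGEF at least $(1-\varepsilon)n(n-1)$.}\label{fig}
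\end{figure}

\begin{remark}
Only $O(n/k)$ diffuse players reach Step~4, so envy toward them is affordable. Their exact proportional shares need care, however. Such a player may think that a few bundles given away in Step~3 were too large. We therefore choose the matching so that enough overvalued bundles remain to pay for these losses.
\end{remark}

\subsection{Completing the Division}

Fix a balanced family. Call a diffuse player \emph{full} if $|N_j|=d$, and \emph{short} otherwise. For short $j$, define the \emph{excess} $e_{jc}=v_j(B_c)-1/n$ if $B_c\in N_j$, and $e_{jc}=0$ otherwise. Let $G_j=\sum_ce_{jc}$, and let $G$ be the sum of $G_j$ over all short players. By (B1) and (B4), every short $j$ satisfies
\begin{equation}\label{eq:excess}
e_{jc}\ge0,\qquad v_j(B_c)\le1/n+e_{jc},\qquad G_j\le k^{-5}.
\end{equation}

\begin{lemma}\label{lem:match}
There are a set $A$ of at most $q$ bundles and a set $F$ of at most $q$ short players with
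\[
\sum_{j\in F,\;B_c\in A}e_{jc}\ge G/k^3,
\]
and a matching of players to listed bundles that avoids $A$ and $F$, covers all full players, and leaves at most $9q$ diffuse players uncovered.
\end{lemma}

\begin{proof}
Join each player to the bundles on her list, and put $1/d$ on every edge. By (B2), this is a fractional matching with load at most $1-1/k$ on each bundle. Since the graph is bipartite, its restriction to the full players is a convex combination of matchings that cover exactly the full players. In this combination, each bundle is uncovered with probability at least $1/k$.

Give $B_c$ the weight $\sum_je_{jc}$. One of these matchings leaves bundles of total weight at least $G/k$ uncovered. Let $A$ consist of the $q$ heaviest of them. Let $F$ consist of the $q$ short players with the largest total excess on $A$. In both cases, take all if there are fewer than $q$. Each selection retains at least a fraction $q/n\ge1/k$ of the weight, which proves the inequality.

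By (B3), the whole graph has a matching of size at least $n'-7q$. After deleting $A$ and $F$, it still has one of size at least $n'-9q$. Enlarge the matching chosen above to a maximum matching of this smaller graph by augmenting paths. The full players stay covered.
\end{proof}

Step~3 uses this matching. Let $S$ be the set of unmatched diffuse players. All of them are short, and $F\subseteq S$. There are at most $n-q$ bundles, so
\begin{equation}\label{eq:S}
|S|\le9q\qquad\text{and}\qquad|S|+r\ge q.
\end{equation}

\begin{lemma}\label{lem:finish}
The cake left after Step~3 can be divided among $S$ and the concentrated players so that each member of $S$ gets value at least $1/n$, each concentrated player gets value at least $k/n$, and all concentrated players but at most one receive subsets of $R$. This takes $O(n^2)$ queries and at most $n$ random tasks. A trial of a task costs $O(n)$ queries and succeeds with probability at least $1/2$.
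\end{lemma}

\begin{proof}
\textbf{Case 1: $r+G\ge n^{-2}$.} We first construct a fractional assignment with some value to spare. In it, a fraction $x$ of a piece $P$ counts as worth $x\,v_j(P)$ to each player $j$.

Give each concentrated player $i$ the fraction
\[
\frac{2k}{\chi_i^R}\cdot\frac{v_i(I)}{n\mu(I)}
\]
of every cell $I\subseteq R$. This is worth $2k/n$ to her. As $2k/\chi_i^R\le16/k^2$, no cell is overassigned, and her share has $\mu$-value at most $16/(k^2n)$. Let $\Lambda_j$ be the value of all these shares to $j\in S$. Then
\[
\Lambda_j\le v_j(R)\le\frac1{4k}\qquad\text{and}\qquad\sum_{j\in S}\Lambda_j\le\frac{16r}{k^2}.
\]

Next, give each $j\in F$ the fraction $\varphi=k^5/(4n)$ of every bundle in $A\cap N_j$. This is feasible by (B2), since $\varphi d\le1$. Let $z_j$ be the number of these bundles and $g_j$ her total excess on them. Put $z_j=g_j=0$ for $j\in S\setminus F$. Player $j\in S$ now holds value $\varphi(z_j/n+g_j)$, which is at most $1/(4n)$ by (B4). She still needs
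\[
t_j=\frac1n-\varphi\Bigl(\frac{z_j}n+g_j\Bigr)\in\Bigl[\frac3{4n},\frac1n\Bigr].
\]
Let $W=(|S|+r-\varphi\sum_jz_j)/n$. Since $\varphi z_j\le1/4$, \eqref{eq:S} gives $3/(4k)\le W\le1$. By Lemma~\ref{lem:match},
\[
\sum_{j\in S}t_j=W-\frac rn-\varphi\sum_jg_j\le W-\frac rn-\frac{k^2G}{4n}.
\]
The assigned fractions of bundles, including the matched bundles, add up to $n(1-W)$. So by~\eqref{eq:excess}, the unassigned fractional remainder has value $V_j\ge W-G_j-\Lambda_j$ to $j\in S$. Here $G_j+\Lambda_j\le W/2$. Using $1/(1-x)\le1+2x$ for $0\le x\le1/2$, we get
\begin{align*}
W\sum_{j\in S}\frac{t_j}{V_j}
&\le\sum_{j\in S}t_j+\frac2{nW}\sum_{j\in S}(G_j+\Lambda_j)\\
&\le W-\frac rn-\frac{k^2G}{4n}+\frac{3k}n\Bigl(G+\frac{16r}{k^2}\Bigr)
\le W-\frac{r+G}{2n}.
\end{align*}
Thus $\sum_jt_j/V_j\le1-n^{-3}/2$. We may therefore give each $j\in S$ the fraction $(1+n^{-3}/2)t_j/V_j$ of the remainder. Her total value is then at least $1/n+n^{-5}$.

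To turn fractions into pieces, split the remaining cake at all recorded points into intervals. Consider the fractional assignments of these intervals that give each player the same value as ours, overassign no interval, and use only player--interval pairs that ours uses. Take a vertex of this polytope. Its number of positive entries is at most $n$ plus the number of intervals it uses. Hence the intervals shared by two or more players account for at most $2n$ positive entries.

An interval used by one player goes to her entirely. In each shared interval, round the fractions down to multiples of $n^{-5}$, and increase the fraction of one of its sharers so that the sum is one. Then apply (P2). This takes $O(n\log n)$ queries in total, and nobody loses more than $n^{-5}$. Finally, give all unused intervals to a single remaining player.

\medskip\noindent
\textbf{Case 2: $r=0$ and $G<n^{-2}$.} The list edges between $F$ and $A$ form a bipartite graph of maximum degree at most $d$. By K\H{o}nig's theorem, they split into $d$ matchings. One of these has total excess at least $G/(k^3d)$, and it has at most $q$ edges. Keep its $\lfloor q/2\rfloor$ heaviest edges, or all if there are fewer. The players on these edges are called \emph{donors}, and each takes her bundle. Let $e_i$ be the excess of donor $i$ on her bundle. Then
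\[
\sum_ie_i\ge\frac G{3k^3d}\ge\frac{k^{12}G}{3n}.
\]

The other $s\ge q/2$ members of $S$ divide the remaining cake $Y$ by (P1). Let $\delta_j=\max\{0,\,1/n-v_j(Y)/s\}$ for such a player, and call her \emph{needy} if $\delta_j>0$. Exactly $n-s$ bundles have been assigned. So \eqref{eq:excess} gives $\delta_j\le G_j/s$, and
\[
\sum_j\delta_j\le\frac{2kG}n\le\frac1{16}\sum_ie_i.
\]
For needy $j$, the numbers $v_j(B_c)-1/n$ over the assigned bundles have a positive sum, and the positive ones add up to at most $G_j$. Therefore she values every assigned bundle within $n^{-2}$ of $1/n$.

Greedily split the amounts $\delta_j$ into payments from donors, charging donor $i$ at most $e_i/16$. Each payment exhausts a need or a donor, so there are at most $n$ payments. These are the random tasks. We perform them in turn, maintaining that each needy player values what is left of each donor's bundle at $1/(2n)$ or more.

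Suppose donor $i$, who currently holds $B$, has to pay $\delta$ to $j$. Close $B$ up into a circle. Let $j$ cut an arc worth $\delta$ to her, starting at a point that is uniformly distributed according to $v_j$ on $B$, and record its ends. Every point of $B$ is covered with probability $\delta/v_j(B)\le2n\delta$. The donor and all needy players value $B$ at most at $2/n$, so the expected value of the arc to each of them is at most $4\delta$. By Markov's inequality, with probability at least $1/2$ the arc is worth at most $16\delta$ to the donor and at most $16n\delta$ to all needy players together. In that case transfer it to $j$, and otherwise try again.

All transfers together are worth at most $16n\sum_j\delta_j\le32k/n^2$ to any needy player, so the invariant holds. Donor $i$ loses at most $e_i$, and needy player $j$ gains $\delta_j$. Everybody in $S$ ends with value at least $1/n$.
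\end{proof}

\subsection{Proportionality, Boundedness, and DGEF}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A run that uses (P3) ends with an envy-free, hence proportional, division. If~\eqref{eq:large} fails, its cost is $O(n^{7.5})=O(k^{9257}n^2)$. So assume~\eqref{eq:large}.

\emph{Proportionality.} Matched players get at least $1/n$ by (B1), and the others by Lemma~\ref{lem:finish}.

\emph{Number of queries.} Without the cutoff, the expected cost is $O(Kn^2)=O(k^{6303}n^2)$. The cutoff occurs with probability at most $(n+1)2^{-n}$, so (P3) adds $O(1)$ to the expectation. In the worst case, the cost is $O(Kn^2+Ln^3+n^7\log n)$, which is $O(n^7\log n)$ by~\eqref{eq:large}.

\emph{Envy.} Consider a run without cutoff. A concentrated player has value at least $k/n$, so she envies fewer than $n/k$ players. Now let $j$ be diffuse. Either she holds a bundle from her list, or she is short and holds value at least $1/n$. In both cases, (B1) shows that she can envy a matched player only if that player's bundle is on $N_j$. She envies at most $9q$ members of $S$. Any portion she envies is worth more than $1/n$ to her, so at most $n\,v_j(R)\le n/(4k)$ such portions lie in $R$. One more concentrated player may hold cake outside $R$. In total she envies at most
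\[
d+9q+\frac n{4k}+1\le\frac{12n}k\le\varepsilon(n-1)
\]
players.
\end{proof}

\section{Proof of Theorem~\ref{thm:core}}\label{sec:core}

If $n'\le q$, the empty family is balanced. So let $m=n'-q>0$. In this section, $i$ and $j$ denote diffuse players.

\subsection{One Attempt}

\paragraph{Units.} Let $\sigma=1/(nT)$ and $M=\lfloor(1-\lambda)/\sigma\rfloor$. Independently put each cell outside $R$ into at most one of $M$ \emph{units}, choosing each unit with probability $\sigma/(1-\lambda)$. Player $j$ is \emph{regular} on a unit $U$ if $|v_j(U)-\sigma|\le\sigma/T$.

\paragraph{Weights.} Choose a \emph{reference unit} $U_0$ uniformly at random. Put $w_j=\sigma/v_j(U_0)$ if $j$ is regular on $U_0$, and $w_j=1$ otherwise. Thus $1/2\le w_j\le2$.

\paragraph{Kits.} A \emph{random prefix} of a unit $U$ is a prefix whose endpoint is distributed according to $\mu$ conditioned on $U$. To obtain one, choose one of the $n$ players with probability proportional to her value for $U$, and let her cut off a uniformly random fraction of that value. An empty unit has only the empty prefix. A \emph{fragment} of $U$ is empty with probability $1/2$ and is a random prefix otherwise.

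Deal $T+11L$ of the nonreference units to each of $m$ \emph{kits}, uniformly at random and without replacement. The \emph{body} $P_c$ of kit $c$ consists of its first $T-10L$ units and of independent fragments of its next $L$ units. We record the fragments. The last $20L$ units are concatenated into two \emph{tails} of $10L$ units each.

A kit is \emph{sound} if all its units satisfy $\mu(U)\le3\sigma$, and all but at most $\eta n$ diffuse players are regular on $U_0$ and on all its units.

\paragraph{Targets.} Solve the linear program that maximizes $\sum_{j,c}w_j\bigl(v_j(P_c)-1/n\bigr)x_{jc}$ subject to
\[
0\le x_{jc}\le1,\qquad\sum_jx_{jc}=d-3b\ \text{ for all }c,\qquad\sum_cx_{jc}\le d+2b\ \text{ for all }j.
\]
The constant solution $(d-3b)/n'$ is feasible, and the constraint matrix is totally unimodular. Take an integral optimum. We say that kit $c$ \emph{selects} $j$ if $x_{jc}=1$, and write $\deg j=\sum_cx_{jc}$. Let $y_j\ge0$ be optimal dual multipliers for the last group of constraints. The \emph{target} of $j$ is $u_j=1/n+y_j/w_j\ge1/n$. Complementary slackness gives:
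\begin{enumerate}
\item[(D1)] If kit $c$ selects $i$ but not $j$, then $w_i(v_i(P_c)-u_i)\ge w_j(v_j(P_c)-u_j)$.
\item[(D2)] If $\deg j<d+2b$, then $u_j=1/n$.
\end{enumerate}
The degrees sum to $m(d-3b)$. So at least $n'-m=q$ players have target $1/n$.

\paragraph{Cuts.} For a prefix $Z$ of either tail of kit $c$, define
\[
f_{jc}(Z)=w_j\Bigl(\frac{v_j(P_c)-u_j}2+v_j(Z)\Bigr).
\]
Let $h=\lceil\eta n\rceil\le b$. For each sound kit, independently draw a uniform \emph{level} $\ell\in[0,L\sigma]$ and a uniform \emph{rank} $\rho\in\{d-3b+1,\dots,d-3b+h\}$. Let $Z_c$ be the prefix of the first tail at which the $\rho$th largest of the numbers $f_{jc}$ equals $\ell$. Let $Z'_c$ be the prefix of the second tail at which it equals $-\ell$. Lemma~\ref{lem:cut} shows that both exist. Record them, and put $B_c=P_c\cup Z_c\cup Z'_c$. Note that
\begin{equation}\label{eq:sum}
f_{jc}(Z_c)+f_{jc}(Z'_c)=w_j\bigl(v_j(B_c)-u_j\bigr).
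\end{equation}
Each level is random, but the two levels add up to exactly zero. This is the reason for having two tails.

\paragraph{Test.} A pair $(j,c)$ is an \emph{error} if kit $c$ is not sound, or if it selects $j$ and $v_j(B_c)<u_j$, or if it does not select $j$ and $v_j(B_c)>u_j$. The attempt succeeds if there are at most $b^2$ errors. This can be checked from recorded values.

\subsection{Sound Kits and Their Cuts}

\begin{lemma}\label{lem:sound}
A given diffuse player fails to be regular on $U_0$ with probability $O(\eta^2)$. A given kit fails to be sound with probability $O(\eta)$.
\end{lemma}

\begin{proof}
For any unit $U$, Lemma~\ref{lem:reserve} shows that the mean of $v_j(U)$ is within $2\sigma k^2/\sqrt K$ of $\sigma$. Its variance is at most
\[
2\sigma\sum_Iv_j(I)^2\le\frac{2\sigma\chi_j}{nK}\le\frac{2\sigma^2k^4T}K.
\]
So $j$ fails to be regular on $U$ with probability $O(k^4T^3/K)$. Taking a union bound over $U_0$ and the units of a kit gives $O(k^4T^4/K)=O(\eta^2)$. By Markov's inequality, more than $\eta n$ players are affected with probability $O(\eta)$.

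Similarly, $\mu(U)$ has mean at most $2\sigma$ and variance at most $2\sigma^2T/K$. So some unit of the kit has $\mu(U)>3\sigma$ with probability $O(T^2/K)=O(\eta)$.
\end{proof}

\begin{lemma}\label{lem:cut}
Fix all choices made before the levels and ranks are drawn, and consider either tail of a sound kit. Its cut exists and can be found with $O(n)$ queries. For every Borel subset $E$ of the tail, the cut point lies in $E$ with probability at most $2\mu(E)/(\eta L\sigma)$.
\end{lemma}

\begin{proof}
Suppose $j$ is regular on all units of the kit. Then $8L\sigma\le1/n-v_j(P_c)\le11L\sigma$, and she values the tail at $9L\sigma$ or more. Hence $f_{jc}(\emptyset)<-L\sigma$. If also $u_j=1/n$, then $f_{jc}$ exceeds $L\sigma$ on the whole tail. Thus at most $\eta n<\rho$ players start at or above the tail's level, and at least $q-\eta n\ge\rho$ end above it.

Each $f_{jc}$ is continuous and strictly increasing along the tail. Ask every player whose function crosses the level to mark the crossing, and call these marks \emph{proper}. Place the marks of players who start at or above the level at the beginning of the tail. The $\rho$th mark from the left is proper, and it is the desired cut.

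For a fixed level, the $h$ possible ranks correspond to the proper marks of $h$ distinct players. The levels for which $j$ has a proper mark in $E$ form a set of Lebesgue measure at most $w_jv_j(E)$. The probability in question is therefore at most
\[
\frac1h\sum_j\frac{w_jv_j(E)}{L\sigma}\le\frac{2n\mu(E)}{hL\sigma}\le\frac{2\mu(E)}{\eta L\sigma}.\qedhere
\]
\end{proof}

\subsection{Few Comparisons Are Reversed}

Consider one tail of a sound kit $c$, with cut prefix $Z$. We call $(i,j)$ an \emph{inversion} of this tail if the kit selects $i$ but not $j$, and yet $f_{ic}(Z)<f_{jc}(Z)$.

\begin{lemma}\label{lem:inv}
For every pair $(i,j)$ of diffuse players, the expected number of tails of sound kits in which $(i,j)$ is an inversion is $O(\eta^2n)$.
\end{lemma}

\begin{proof}
Let $\nu=w_iv_i-w_jv_j$ and $\tau=w_iu_i-w_ju_j$. Then
\[
f_{ic}(Z)-f_{jc}(Z)=\tfrac12\bigl(\nu(P_c)-\tau\bigr)+\nu(Z).
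\]
By (D1), an inversion implies
\begin{equation}\label{eq:inv}
0\le\nu(P_c)-\tau<2|\nu(Z)|.
\end{equation}
The number $\tau$ depends on all the bodies, but it is the same for all kits. We will find a scale $\theta$ such that $|\nu(Z)|$ rarely exceeds $\theta$, while no open interval of length $4\theta$ contains many of the numbers $\nu(P_c)$. Let $p=\eta^3$.

\emph{The reference unit.} Order all units by the ratio $v_i(U)/v_j(U)$, breaking ties and placing empty units arbitrarily. Except with probability $O(p+1/M)$, at least $p(M-1)$ units lie on each side of $U_0$. Except with probability $O(\eta^2)$, both players are regular on $U_0$, so that $\nu(U_0)=0$. The exceptions contribute $O(\eta^2n)$ to the expectation. From now on, fix units and a reference for which neither exception occurs. For a uniformly random nonreference unit $U$, we then have
\begin{equation}\label{eq:signs}
\Pr[\nu(U)\ge0]\ge p\qquad\text{and}\qquad\Pr[\nu(U)\le0]\ge p.
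\end{equation}

\emph{The scale.} Let $U^-$ be a random prefix of this random unit. Choose quantiles $\theta_0,\theta_1\ge0$ with
\begin{align*}
\Pr[|\nu(U)|>\theta_0]&\le p/L\le\Pr[|\nu(U)|\ge\theta_0],\\
\Pr[|\nu(U^-)|>\theta_1]&\le p\le\Pr[|\nu(U^-)|\ge\theta_1],
\end{align*}
and set $\theta=10L\theta_0+\theta_1$.

\emph{The cuts rarely exceed the scale.} The prefix $Z$ consists of at most $10L$ whole units and a prefix of one more. Some unit of the tail has $|\nu(U)|>\theta_0$ with probability at most $10p$. Let $E$ be the set of points $x$ of the tail such that the prefix of $x$'s own unit ending at $x$ has $\nu$-value outside $[-\theta_1,\theta_1]$. For each unit $U$ of the tail, the expectation of $\mu(E\cap U)/\mu(U)$, read as zero for an empty unit, is at most $p$. In a sound kit, $\mu(U)\le3\sigma$. By Lemma~\ref{lem:cut}, the probability that the kit is sound and the cut lies in $E$ is at most
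\[
\frac{2\cdot10L\cdot3\sigma p}{\eta L\sigma}=60\eta^2.
\]
So the expected number of tails of sound kits with $|\nu(Z)|>\theta$ is $O(\eta^2n)$. If $\theta=0$, then \eqref{eq:inv} excludes inversions in all other tails, and we are done. Assume $\theta>0$.

\emph{The bodies are spread out.} We claim that any two distinct kits, sound or not, satisfy
\begin{equation}\label{eq:spread}
\Pr\bigl[|\nu(P_c)-\nu(P_{c'})|<4\theta\bigr]=O(\eta^4).
\end{equation}
The two bodies involve at most $2T$ units. Drawing these with replacement changes any probability by $O(T^2/M)=O(T/n)$, which is $O(\eta^4)$ by~\eqref{eq:large}. After this change, $\nu(P_c)-\nu(P_{c'})$ is a sum of independent symmetric terms. Of these, $T-10L$ compare two whole units, and $L$ compare two fragments.

Suppose $\theta_1\ge10L\theta_0$, so that $\theta\le2\theta_1$. With probability at least $p/4$, the first of two fragments has absolute $\nu$-value at least $\theta_1$ and the second is empty. Lemma~\ref{lem:LO} bounds the probability in~\eqref{eq:spread} by $O(1/\sqrt{Lp})=O(\eta^4)$.

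Suppose instead that $\theta_1<10L\theta_0$, so that $\theta\le20L\theta_0$. The first of two whole units has absolute $\nu$-value at least $\theta_0$ with probability at least $p/L$. By~\eqref{eq:signs}, the second then has value zero or the opposite sign with probability at least $p$. Lemma~\ref{lem:LO} now gives
\[
O\Bigl(L\big/\sqrt{Tp^2/L}\Bigr)=O\bigl(L^{3/2}p^{-1}T^{-1/2}\bigr)=O(\eta^4).
\]
This proves~\eqref{eq:spread}.

Let $N$ be the largest number of kits whose values $\nu(P_c)$ lie in one open interval of length $4\theta$. Then $N^2$ is at most the number of ordered pairs $(c,c')$ with $|\nu(P_c)-\nu(P_{c'})|<4\theta$. Hence
\[
\mathbb E[N]\le\sqrt{m+O(\eta^4m^2)}=O(\eta^2n).
\]
Whatever $\tau$ is, \eqref{eq:inv} allows an inversion in at most $2N$ tails with $|\nu(Z)|\le\theta$.
\end{proof}

\begin{lemma}\label{lem:success}
The attempt succeeds with probability at least $1/2$.
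\end{lemma}

\begin{proof}
Consider a tail of a sound kit, and let $J$ be its number of inversions. At its cut, at least $\rho$ players are at or above its level, and fewer than $\rho$ are strictly above it. The kit selects $d-3b$ players, and $d-3b<\rho\le d-3b+h$.

If $a$ selected players are strictly below the level, then at least $a$ unselected players are at or above it. So $a^2\le J$. If $a'$ unselected players are strictly above the level, then at least $a'-h$ selected players are at or below it. So $a'\le h+\sqrt J$. Thus at most $h+2\sqrt J$ players are on the wrong side of the level.

By~\eqref{eq:sum}, a player who is on the wrong side in neither tail causes no error in this kit. By Lemma~\ref{lem:inv}, the expected sum of $J$ over all tails of sound kits is $O(\eta^2n^3)$. There are at most $2n$ tails, so by Cauchy--Schwarz the expected sum of $\sqrt J$ is $O(\eta n^2)$. By Lemma~\ref{lem:sound}, unsound kits contribute $O(\eta n^2)$ errors in expectation. The expected total number of errors is therefore $O(\eta n^2)$. Since $b^2\ge k\eta n^2/4$, Markov's inequality proves the lemma if $k_0$ is large enough.
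\end{proof}

\subsection{The Lists}

\begin{lemma}\label{lem:lists}
A successful attempt yields a balanced family without further queries.
\end{lemma}

\begin{proof}
Call a kit or a player \emph{bad} if it occurs in more than $b$ errors. There are at most $b$ bad kits and at most $b$ bad players. Every unsound kit is bad, since $n'>b$. Our family consists of the bundles of the kits that are not bad.

We define the \emph{candidates} of each player within this family. The candidates of a bad player are the bundles worth at least $1/n$ to her. The candidates of any other player $j$ are the bundles worth more than $u_j$ to her, and those worth exactly $u_j$ whose kit selects her. Each list consists of the player's $d$ best candidates, or of all of them if there are fewer.

A player $j$ who is not bad has at least $\deg j-2b$ candidates. Indeed, of the kits that select her, at most $b$ are bad and at most $b$ form an error with her. As $\deg j\le d+2b$, we get $|N_j|\ge\deg j-2b$. If $|N_j|<d$, then (D2) gives $u_j=1/n$. This proves (B1) for these players, and it is immediate for the bad ones.

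A bundle can be listed only by the $d-3b$ players its kit selects, by at most $b$ players who form an error with that kit, and by at most $b$ bad players. This gives (B2). Summing over the players who are not bad yields
\[
\sum_j|N_j|\ge m(d-3b)-b(d+2b)-2bn\ge d\Bigl(m-\frac{5n}k-2b\Bigr)\ge d(n'-7q),
\]
which is (B3). Finally, the bundles on a list lie in the units of at most $d$ sound kits. These units form a union of cells of measure at most $3\sigma(T+11L)d\le4k^{-15}$. By~\eqref{eq:CS}, its value to $j$ is at most $2k^{-11/2}\le k^{-5}$, which is (B4).
\end{proof}

An attempt records at most $mL$ fragments and cuts at most $2m$ tails, each with $O(n)$ queries. Its cost is thus $O(Ln^2)$. Together with Lemmas~\ref{lem:success} and~\ref{lem:lists}, this proves Theorem~\ref{thm:core}.

\section{Related Work and Discussion}\label{sec:related}

Lindner and Rothe~\cite{LR09} count envy over all pairs of players, while Brams, Jones, and Klamler~\cite{BJK11} consider the largest number of players whom any one player envies. Theorem~\ref{thm:main} bounds both quantities. A different relaxation bounds the amount of envy, as in the work of Br\^anzei and Nisan~\cite{BN22}. Such a bound does not limit the number of envious pairs, since almost all pairs may have a little envy. Mehra and Psomas~\cite{MP25} study further notions between proportionality and envy-freeness, which compare the values of unions of portions.

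After the first bounded envy-free protocol~\cite{AM16}, Ye and Bai~\cite{YB26} obtained a single-exponential bound, and Psomas~\cite{Pso26} gave an elementary protocol. Mackenzie and Suzuki~\cite{MS26} proved the first polynomial expected bound, $\widetilde O(n^{30})$. Farhadi and Hajiaghayi~\cite{FH26} improved it to $O(n^{12}\log n)$. Aziz~\cite{Azi26} gave a deterministic polynomial protocol, and we quote the $\widetilde O(n^5)$ bound from his account of a later note by Mackenzie and Suzuki. These protocols guarantee more relations than ours, at a higher cost for large $n$. We use Aziz's protocol only for small $n$ and after the cutoff.

Several ingredients of our proof come from earlier work. Correcting an optimal assignment by compensation is a classical idea; see Halpern and Shah~\cite{HS19}. Mackenzie and Suzuki~\cite{MS26} pay such compensation in cake, and Farhadi and Hajiaghayi~\cite{FH26} refine their method. Two further ideas already appear in~\cite{MS26}: randomization can make margins and errors shrink together with the players' disagreement, and a payment can start at a point that is random in its recipient's measure. The weighted median cut is taken from~\cite{Azi26}. Passing to a vertex to leave few cells shared is standard and is used, for example, by Alon and Graur~\cite{AG21}. Lemma~\ref{lem:inv} was inspired by Peres's theorem that weighted majorities are stable under noise~\cite{Per04}.

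The saving in queries comes from cutting at a random rank among the players' marks. By Lemma~\ref{lem:cut}, the density of the cut point with respect to the normalized average measure on the tail then has a bound independent of $n$. As we ask only that most comparisons survive, no union bound over the players is needed. The total number of recorded points is consequently $O(n)$ in expectation for fixed $\varepsilon$.

\section{Conclusions}\label{sec:conclusions}

For randomized proportional protocols and fixed $\varepsilon$, a guaranteed envy-free-relation costs a constant number of expected queries throughout the range from $n\log n$ to $(1-\varepsilon)n(n-1)$ relations. In particular, the fraction one half achieved by Lindner and Rothe can be raised to any constant below one at the asymptotic cost of Last Diminisher.

Our constants are far too large for practical use, and a simple protocol with a moderate dependence on $\varepsilon$ would be valuable. We also do not know whether a deterministic protocol can match Theorem~\ref{thm:main}. Finally, it remains open whether full envy-freeness needs more than quadratically many queries. Our result shows that a superquadratic lower bound for randomized protocols would have to come from the last $o(n^2)$ relations.

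\end{document}
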